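# When Do Ridge Ensembles Beat a Tuned Ridge Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Didisheim, Kelly and Malamud proved that a weighted ensemble of ridge regressions on groups of features beats one ridge regression on all features, provided signal strength differs across groups and both methods use the same, sufficiently large penalty. We settle the comparison under optimal tuning. The relative sample efficiency of the ensemble lies between two sharp bounds that do not depend on the feature spectrum. It increases with model complexity for all signal profiles if and only if the spectrum satisfies a log-concavity condition. The ensemble then wins exactly above a unique threshold. Without the condition, the winner can change arbitrarily often. We also prove a finite-sample dominance theorem that allows correlated groups, any number of groups, and labels that follow no linear model. With Gaussian coefficients and noise, the ensemble is nearly Bayes optimal at high complexity and beats every estimator in the span of the training data.

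***Keywords*** Ridge regression · Ensembles · Random matrices · Overparameterization

## 1 Introduction

A regression with $p$ features and $n$ observations can be fitted in one piece, or by splitting the features into $K$ groups, fitting each group separately, and combining the predictions. The second approach is the building block of the deep regression ensembles of Didisheim, Kelly and Malamud [1]. Following them, we call the first approach the flat model and $c=p/n$ the complexity.

The main theoretical result of [1] is their Proposition 3. It concerns equally sized, asymptotically uncorrelated groups with a common spectrum and random coefficients. If the groups carry unequal amounts of signal, the optimally weighted ensemble has lower limiting risk than the flat model for every sufficiently large common penalty $\lambda$. The proof sends $\lambda$ to infinity with $c$ fixed, so it does not cover a tuned flat model. The introduction of [1] also asserts that the ensemble wins at high complexity and that its advantage grows with complexity. Neither assertion follows from that proposition.

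We strengthen the result in two ways.

First, we compare the tuned methods at every complexity (Propositions 2 and 3). The difference in risks vanishes both as $c\to0$ and as $c\to\infty$, so it cannot be monotone. We instead study the factor $\operatorname{eff}(c)$ by which the flat model's sample size must be multiplied to match the ensemble. This factor runs from an explicit constant below one to $1+\chi^2$, where $\chi^2$ measures how unevenly the signal is spread. We characterize the spectra for which it always increases. They include every spectrum with condition number at most $7+4\sqrt3$, and this constant is sharp. For these spectra there is a single threshold, of order $1/\chi^2$ when $\chi^2$ is small.

Second, we show that dominance at high complexity needs little of the structure assumed in [1] (Propositions 4 and 5). For sub-Gaussian data we remove the block structure of the covariance, the common spectrum, the fixed number of equal groups, the random coefficients, the linear model, and the passage to a limit. Specialized to the setting of [1], the result says that once $c\ge C/\chi^2$, the weighted ensemble with *any* penalty beats the flat model with its *best* penalty.

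## 2 Related Literature

Limiting risk formulas for our first setting are known. They go back to Dobriban and Wager [2] for one group and appear in [1] for ensembles. Ignatiadis and Lolas [3] treat a joint regression with one penalty per group, which includes the flat model and the Bayes rule under a Gaussian prior. Ruben and Pehlevan [4] give formulas for feature-subsampled ensembles with general covariance, and phase diagrams for equicorrelated features. Proposition 1 restates known formulas. Our contribution in this setting is the comparison of the tuned risks.

Several comparisons favor the single model. Ruben et al. [5] show, at the level of deterministic equivalents, that splitting identically distributed random features cannot beat tuned ridge. Zhao, Zheng and Zhu [6] find that block-wise estimators can lose accuracy even when the covariance is block diagonal. Ramchandran and Mukherjee [7] reach a similar conclusion when observations are split. These findings parallel our case $\chi^2=0$.

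Our finite-sample argument starts from the observation of Zhao and Zhu [8] and Liu and Dobriban [9] that ridge behaves like marginal regression when $p/n$ is large. It uses Gram matrix concentration as in the analysis of benign overfitting [10]. Concentration alone gives a relative error of $\sqrt{n/p}$. We reduce this to $n/p+p^{-1/2}$, uniformly over partitions, which is needed to obtain the correct order of the threshold. Lower bounds for predictors confined to the span of the data appear in Warmuth and Vishwanathan [11]. Our estimated weights use moment estimators in the tradition of Haseman and Elston [12].

## 3 Theoretical Results

### 3.1 Data and Risk

The features $x_i=\Sigma^{1/2}z_i\in\mathbb R^p$, $i=1,\dots,n$, are i.i.d. Here $\Sigma$ is positive definite and $z_i$ has independent coordinates with mean zero and variance one. We stack observations in $X$, $Z$ and $y$.

The coordinates are partitioned into groups of sizes $p_k$, with coordinate projections $\Pi_k$. Write $X_k=X\Pi_k$, $\Sigma_{kl}=\Pi_k\Sigma\Pi_l$, and $\pi_k$ for $p_k/p$ or its limit. With $\beta$ the population regression coefficient and $\|b\|_\Sigma^2=b^\top\Sigma b$, define

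$$
Risk(\hat\beta)=E\|\hat\beta-\beta\|_\Sigma^2,\qquad Gain(\hat\beta)=Risk(0)-Risk(\hat\beta).
$$

### 3.2 Ridge Regression Ensembles

The sub-models and the flat model are

$$
\hat\beta(\lambda;k)=X_k^\top(X_kX_k^\top+n\lambda I)^{-1}y,\qquad 
\hat\beta(\lambda)=X^\top(XX^\top+n\lambda I)^{-1}y .
$$

We compare ensembles $\sum_k\alpha_k\hat\beta(\lambda_k;k)$ with scaled flat models $a\hat\beta(\lambda)$. The next two assumptions describe the model of [1], extended to unequal groups.

**Assumption 1** *We have $y=X\beta+\varepsilon$ with $X,\beta,\varepsilon$ independent. The $\varepsilon_i$ are i.i.d. with mean zero and variance one, $E\beta=0$, and*
$$E\beta\beta^\top=D=\sum_k(b_k/p_k)\Pi_k,\qquad b_k>0.$$

**Assumption 2** *The number $K\ge2$ and the $b_k$ are fixed, $p/n\to c\in(0,\infty)$, and $p_k/p\to\pi_k>0$. The coordinates of $z_i$ have uniformly bounded fourth moments. The matrix $\Sigma$ is block diagonal with bounded norm. The spectral distribution of every block converges to the same law $H$ on $(0,\infty)$, which has mean one.*

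We use the notation

$$
B=\sum_kb_k,\quad w_k=\frac{b_k}{B},\quad h=\frac{B}{1+B},\quad h_k=hw_k,\quad 
\chi^2=\sum_k\frac{w_k^2}{\pi_k}-1,\quad \sigma_j=\int x^jdH .
$$

Thus $\chi^2=0$ exactly when the signal per feature is the same in all groups.

### 3.3 Main Results

#### 3.3.1 The Exact Threshold

Let

$$
\phi(t)=\int\frac{tx^2}{1+tx}\,dH(x),\qquad d(t)=t(1-\phi(t))=\int\frac{tx}{1+tx}\,dH(x).
$$

Both functions are concave and increase strictly from $0$ to $1$. For $0<h<1$ define

$$
G(h,c)=h\phi(t),\qquad\text{where } t>0 \text{ solves }\quad t\,(1-h\phi(t))=h/c. \tag{1}
$$

The solution is unique because the left side equals $(1-h)t+h\,d(t)$. Moreover, $G(h,\cdot)$ decreases strictly from $h$ to $0$.

**Proposition 1 (Tuned Risks; cf. [1–3])** *Under Assumptions 1 and 2, consider deterministic weights with finite limits and penalties with positive finite limits. The smallest limiting risks of the flat model and of the ensemble are $B-(1+B)G_F(c)$ and $B-(1+B)G_E(c)$, where*

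$$
G_F(c)=G(h,c),\qquad G_E(c)=\sum_kG(h_k,\pi_kc).
$$

*They are attained with unit weights and the respective penalties*

$$
\bar\lambda_*=\frac{p}{nB},\qquad \lambda_{*k}=\frac{p_k}{nb_k}\Big(1+\sum_{l\ne k}\frac{b_l}{p_l}\operatorname{tr}\Sigma_{ll}\Big).
$$

The numbers $G_F$ and $G_E$ are out-of-sample $R^2$ values. For equal groups they give the optimized limits in Propositions 1 and 2 of [1], which are unaffected by the small cross-group covariances allowed there. Our next two results concern only these functions, so they apply to that setting as well.

Define the *efficiency* of the ensemble by

$$
G_F\big(c/\operatorname{eff}(c)\big)=G_E(c).
$$

The tuned flat model needs $\operatorname{eff}(c)\,n$ observations to match the tuned ensemble trained on $n$. The ensemble has lower risk if and only if $\operatorname{eff}(c)>1$.

Call $H$ *regular* if $f(s)=e^s\phi'(e^s)$ is log-concave on $\mathbb R$. The following is our first main result.

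**Proposition 2 (Efficiency and Threshold)**

*(a) For every $H$ and every $c$,*

$$
\frac1{1+\sum_k(1-\pi_k)b_k}<\operatorname{eff}(c)<1+\chi^2 .
$$

*The lower bound is the limit as $c\to0$, and the upper bound is the limit as $c\to\infty$. Hence the flat model wins at all small $c$. If $\chi^2=0$ it wins at every $c$. If $\chi^2>0$ the ensemble wins at all large $c$.*

*(b) If $H$ is regular, $\operatorname{eff}$ is strictly increasing. If also $\chi^2>0$, there is a unique $c_*\in(0,\infty)$ at which the risks agree. The flat model wins for $c<c_*$ and the ensemble wins for $c>c_*$.*

*(c) Fix $B$, $\pi$ and a regular $H$. As $w\to\pi$ with $w\neq\pi$,*

$$
\chi^2c_*\to\sigma_2h^2\Big(1-\sum_k\pi_k^2\Big).
$$

Two effects compete. The ensemble adapts its shrinkage to each group, which is worth a factor of at most $1+\chi^2$ in sample size. On the other hand, each sub-model treats the signal in the other groups as noise. This cost fades at high complexity, where little of that signal can be learned.

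Regularity is exactly the condition that monotonicity requires.

**Proposition 3 (Scope of Regularity)**

*(a) $H$ is regular if $\log x$ has a log-concave density under $H$. It is also regular if it is supported in an interval $[x_0,\kappa x_0]$ with $\kappa\le7+4\sqrt3$. For every larger $\kappa$, some two-point law with ratio $\kappa$ is not regular.*

*(b) If $H$ is not regular, then $\operatorname{eff}$ is not monotone for some $b_1,b_2$ and two groups of equal size.*

*(c) For every $N\ge2$ there are an $N$-point law $H$ and $b_1,b_2$ such that, with two groups of equal size, $G_E-G_F$ changes sign at least $2N-2$ times.*

Part (a) covers isotropic features, truncated power-law densities with any exponent and range, and Marchenko–Pastur laws with ratio below one.

#### 3.3.2 Numerical Illustration

For $\Sigma=I$, equation (1) gives

$$G(h,c)=\frac{c+h-\sqrt{(c+h)^2-4ch^2}}{2c}.$$

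Take two equal groups with $b=(3/2,1/2)$. The bounds in Proposition 2(a) are $1/2$ and $5/4$, and $c_*$ lies between $0.9$ and $1$.

| $c$ | 0.25 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| $G_F$ | 0.575 | 0.479 | 0.333 | 0.195 | 0.043 |
| $G_E$ | 0.538 | 0.452 | 0.336 | 0.215 | 0.053 |
| $\operatorname{eff}$ | 0.72 | 0.86 | 1.01 | 1.12 | 1.22 |

#### 3.3.3 Correlated Groups and Arbitrary Labels

We now fix $n$ and $p$ and drop Assumptions 1 and 2. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The letter $C$ denotes constants that depend only on a parameter $L\ge2$, and in particular not on $K$.

**Assumption 3** *The coordinates of $z_i$ have sub-Gaussian norm at most $L$, $\|\Sigma\|\le L$, and $\operatorname{tr}\Sigma\ge p/L$. The ensemble's penalties satisfy*
$$\lambda_k\ge1/p,\qquad m_k:=\operatorname{tr}\Sigma_{kk}+n\lambda_k\ge p/L.$$

If each group holds a fixed share of the total variance, all penalties $\lambda_k\ge1/p$ qualify. For an arbitrary partition and $p\ge Ln$, all $\lambda_k\ge p/(Ln)$ qualify.

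Parameterize the ensemble by $\hat\beta_\omega=\sum_k(m_k\omega_k/p)\,\hat\beta(\lambda_k;k)$. For i.i.d. pairs $(x_i,y_i)$, put $\mu=E[x_iy_i]$, $\beta=\Sigma^{-1}\mu$, $V=Ey_i^2$, and

$$
v_k=\|\Pi_k\mu\|^2,\qquad M_{kl}=\frac{\|\Sigma_{kl}\|_F^2}{p},\qquad \omega^*=\frac{M^{-1}v}{V},\qquad \eta=\frac np,\qquad\rho=\frac np+\frac1{\sqrt p}.
$$

The matrix $M$ is invertible because, with $W=\sum_k\omega_k\Pi_k$,

$$
\omega^\top M\omega=p^{-1}\operatorname{tr}(W\Sigma W\Sigma)\ge\lambda_{\min}(\Sigma)^2\sum_k\pi_k\omega_k^2 . \tag{2}
$$

Heterogeneity is now measured by

$$
\Delta=v^\top M^{-1}v-\frac{(\mathbf 1^\top v)^2}{\mathbf 1^\top M\mathbf 1}.
$$

By Cauchy–Schwarz, $\Delta>0$ unless $v$ is proportional to $M\mathbf 1$.

The weights can be estimated from the training sample. Let $\hat V=\|y\|^2/n$, $\hat m_k=\|X_k\|_F^2/n+n\lambda_k$, and

$$
\hat v_k=\sum_{i\ne j}\frac{y_iy_j\,x_i^\top\Pi_kx_j}{n(n-1)},\qquad 
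\hat M_{kl}=\sum_{i\ne j}\frac{(x_i^\top\Pi_kx_j)(x_i^\top\Pi_lx_j)}{p\,n(n-1)} .
$$

Let $\hat\omega$ be $(\hat V\hat M)^{-1}\hat v$ with entries clipped to $[-L,L]$, or zero if the inverse does not exist. The *feasible ensemble* uses the weights $\alpha_k=\hat m_k\hat\omega_k/p$.

The following is our second main result.

**Proposition 4 (Finite-Sample Dominance)** *Let Assumption 3 hold. Let the pairs $(x_i,y_i)$ be i.i.d. with $\|y_i\|_{\psi_2}\le L$, $V\ge1$ and $\|\omega^*\|_\infty\le L$. If $p\ge Cn$, then*

$$
\Big|Gain(\hat\beta_{\omega^*})-\frac{\eta}{V}\,v^\top M^{-1}v\Big|\le C\eta\rho, \tag{3}
$$

$$
\Big|\inf_{a\in\mathbb R,\ \lambda>0}Risk(a\hat\beta(\lambda))-Risk(\hat\beta_{\omega^*})-\frac{\eta\Delta}{V}\Big|\le C\eta\rho. \tag{4}
$$

*In particular, the ensemble beats the best flat model whenever $\Delta>CV\rho$.*

*If also $n\ge2$, $\Sigma\succeq I/L$ and all $p_k\ge p/L$, the same statements hold for the feasible ensemble with $\rho$ replaced by $n/p+\sqrt p/n$.*

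Under the additional conditions, (2) gives $\|\omega^*\|\le L^4$, so the bound on $\omega^*$ holds automatically after enlarging $L$. The labels may come, for example, from a single neuron with bounded weight norm.

With random coefficients we can allow far more competitors. Under Assumption 1, put $\theta_k=b_k/\pi_k$ and replace $v$ and $V$ by their averages over $\beta$. This gives $v=M\theta$, $V=1+\operatorname{tr}(\Sigma D)$ and $\omega^*=\theta/V$. By (2),

$$
\Delta=\min_{s}\,(\theta-s\mathbf 1)^\top M(\theta-s\mathbf 1)\ge\lambda_{\min}(\Sigma)^2B^2\chi^2 .
$$

**Proposition 5 (Near-Optimality of the Ensemble)** *Let Assumptions 1 and 3 hold, with $\|\varepsilon_i\|_{\psi_2}\le L$, all $\theta_k\le L$, and $p\ge Cn$. Then (3) holds. Every estimator $\tilde\beta$ that is linear in $y$ given $X$ satisfies*

$$
Risk(\tilde\beta)\ge Risk(\hat\beta_{\omega^*})-C\eta\rho .
$$

*If $\tilde\beta$ also lies in the span of $x_1,\dots,x_n$, then*

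$$
Risk(\tilde\beta)\ge Risk(\hat\beta_{\omega^*})+\eta\,(\Delta/V-C\rho).
$$

*When $\beta$ and $\varepsilon$ are Gaussian, both bounds hold without linearity.*

In the Gaussian case, with $B$ bounded away from zero, the ensemble therefore attains a fraction $1-O(\rho)$ of the Bayes gain. The second bound covers cross-validated ridge, principal component regression, gradient descent started at zero, and the multi-penalty flat estimators of [1, Proposition 4].

For the penalties $\lambda_{*k}$ we have $m_k=pV/\theta_k$, so $\omega^*$ corresponds to $\alpha_k=1$. The plain sum of sub-models tuned for uncorrelated groups thus remains nearly optimal when the groups are correlated.

Finally, return to the setting of [1]. The limiting risks there do not depend on the distribution of the data, so we may evaluate them on Gaussian data, and $\Delta\to\sigma_2B^2\chi^2$. Proposition 5 then gives a constant $C'$, depending on $K$, $H$ and $B$, with the following property. For $c\ge C'/\chi^2$, the inequality of [1, Proposition 3] holds for every ensemble penalty $\lambda>0$, against every scale and penalty of the flat model. By Proposition 2(c), the order $1/\chi^2$ cannot be improved.

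## 4 Conclusions

In the model of [1], an ensemble beats tuned ridge at high complexity exactly when the signal per feature differs across groups. For regular spectra, one threshold describes the whole comparison. The advantage at high complexity persists in finite samples, with correlated groups and non-linear labels. Like the theory in [1], our results concern a single linear ensembling layer. They do not explain the additional gains from depth.

## A Proofs

**Proof of Proposition 1.** We use a standard deterministic equivalent, whose leave-one-out proof follows [13].

**Lemma 1** *Let $\Lambda\succeq\lambda_0I$ be deterministic, with $\lambda_0>0$ fixed. Put $\hat\Sigma=X^\top X/n$, $Q=(\hat\Sigma+\Lambda)^{-1}$, $\xi_n=n^{-1}E\operatorname{tr}(\Sigma Q)$ and $\bar Q=(\Sigma/(1+\xi_n)+\Lambda)^{-1}$. Under Assumption 2, $n^{-1}E\operatorname{tr}A(Q-\bar Q)\to0$ for deterministic $A$ of bounded norm.*

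**Proof of Lemma 1.** We have $Q-\bar Q=\bar Q(\Sigma/(1+\xi_n)-\hat\Sigma)Q$. Let $Q_i$ omit observation $i$. By the Sherman–Morrison formula,

$$
\frac1n\operatorname{tr}(A\bar Q\hat\Sigma Q)=\frac1n\sum_i\frac{n^{-1}x_i^\top Q_iA\bar Qx_i}{1+n^{-1}x_i^\top Q_ix_i}.
$$

For any fixed matrix $F$ we have $\operatorname{Var}(z_i^\top Fz_i)=O(\|F\|_F^2)$ and $|\operatorname{tr}F(Q-Q_i)|\le\|F\|/\lambda_0$. The second bound and the Efron–Stein inequality give $\operatorname{Var}(n^{-1}\operatorname{tr}\Sigma Q)=O(1/n)$.

Hence, up to $O(n^{-1/2})$ in $L^2$, each numerator equals the bounded variable $n^{-1}\operatorname{tr}(A\bar Q\Sigma Q)$ and each denominator equals $1+\xi_n$. The denominators are at least one, so the claim follows. $\square$

*One group.* Suppose that $E\beta\beta^\top=(b/p)I$ and that, given $X$, the noise has covariance $s^2I$ and is uncorrelated with $\beta$. The best estimator linear in $y$ is ridge with $\lambda=ps^2/(nb)$. Its error covariance is $s^2Q/n$, with $\Lambda=\lambda I$, so its risk is $s^2\xi_n$.

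By Lemma 1 with $A=\Sigma$, every limit point $r$ of this bounded sequence satisfies

$$r=b(1-\phi(t)),\qquad t=\frac{b}{c(s^2+r)}.$$

This is (1) with $b/(s^2+b)$ in place of $h$. Therefore

$$
r=b-(s^2+b)\,G\big(b/(s^2+b),\,c\big). \tag{5}
$$

*The ensemble.* Since $\Sigma$ is block diagonal, the risk is a sum over groups and the $X_k$ are independent. Given $X_k$, the vector $y-X_k\beta$ is uncorrelated with $\Pi_k\beta$ and has covariance $s_k^2I$, where

$$s_k^2=1+\sum_{l\ne k}\frac{b_l}{p_l}\operatorname{tr}\Sigma_{ll}\to1+B-b_k.$$

So $(\alpha_k,\lambda_k)=(1,\lambda_{*k})$ is optimal, and summing (5) gives the stated limit.

*The flat model.* With $\Lambda=\lambda I$,

$$a\hat\beta(\lambda)-\beta=((a-1)I-a\lambda Q)\beta+aQX^\top\varepsilon/n.$$

The risk therefore depends on $D$ only through $\sum_kb_kp_k^{-1}E\operatorname{tr}(\Pi_kF)$ for $F=\Sigma$, $\Sigma Q$ and $Q\Sigma Q$. We claim that $p_k^{-1}E\operatorname{tr}(\Pi_kF)$ is independent of $k$ up to $o(1)$.

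For the first two choices of $F$, this follows from Lemma 1 and the common limit $H$. For the third, consider

$$s\mapsto p_k^{-1}E\operatorname{tr}\Pi_k(\hat\Sigma+\lambda I+s\Sigma)^{-1},\qquad 0\le s\le1.$$

By Lemma 1, the differences between these functions tend to zero pointwise. Their second derivatives are uniformly bounded, so the differences between their derivatives at zero also tend to zero. This proves the claim.

We may thus replace $D$ by $(B/p)I$ at a cost of $o(1)$, and (5) applies with $b=B$ and $s=1$. $\square$

**Proof of Proposition 2.** Put $u=h/c$ and $a_k=w_k/\pi_k$. Write $G_k=G(h_k,\pi_kc)=h_k\phi(t_k)$, and define $t$ by $h\phi(t)=G_E$. By (1),

$$
t_k(1-G_k)=a_ku,\qquad \phi(t)=\sum_kw_k\phi(t_k),\qquad \operatorname{eff}=\frac{t(1-G_E)}u. \tag{6}
$$

(a) Since $\phi$ is increasing and concave, $t\le\sum_kw_kt_k$. Since $G_k<G_E$, (6) gives $\operatorname{eff}<\sum_kw_ka_k=1+\chi^2$.

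The function $s\mapsto1-\phi(1/s)=\int xs/(x+s)\,dH$ is also increasing and concave, so $1/t\le\sum_kw_k/t_k$. Hence

$$
\frac1{\operatorname{eff}}\le\sum_k\pi_k\Big(1+\frac{G_E-G_k}{1-G_E}\Big)<\sum_k\pi_k\Big(1+\frac{h-h_k}{1-h}\Big)=1+\sum_k(1-\pi_k)b_k .
$$

As $c\to\infty$ we have $t_k\sim a_ku\to0$ and $\phi(t)\sim\sigma_2t$, so $t\sim\sum_kw_kt_k$. As $c\to0$ we have $t_k\sim a_ku/(1-h_k)\to\infty$ and $1-\phi(t)\sim1/t$, so $1/t\sim\sum_kw_k/t_k$. Substituting in (6) gives the two limits.

(b) Define $J$ on $(0,1)$ by $J(\phi(e^s))=f(s)$. Then $J'(\phi(e^s))=(\log f)'(s)$, so $H$ is regular if and only if $J$ is concave.

Let $P_k=h_kt_k\phi'(t_k)=h_kJ(\phi(t_k))$ and $P=hJ(\phi(t))$. Since

$$t\phi'(t)=\int\frac{tx^2}{(1+tx)^2}\,dH<1-\phi(t),$$

we have $P_k<1-G_k$ and $P<1-G_E$. Differentiating the logarithms of the first and third equations in (6) gives

$$
\frac{dG_k}{d\log u}=\frac{P_k}{1-P_k/(1-G_k)},\qquad
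\frac{d\log\operatorname{eff}}{d\log u}=\sum_k\frac{P_k}{P}\cdot\frac{1-P/(1-G_E)}{1-P_k/(1-G_k)}-1. \tag{7}
$$

If $J$ is concave, the middle equation in (6) and Jensen's inequality give $\sum_kP_k\le P$. In particular $P_k/(1-G_k)<P/(1-G_E)$, so the second factor of each summand in (7) is below one. The derivative of $\log\operatorname{eff}$ is therefore negative. Since $u=h/c$, efficiency increases strictly in $c$. Part (a) and continuity give the threshold.

(c) At $w=\pi$, part (a) gives $\operatorname{eff}(c)<1$ for every $c$. Continuity in $w$ and part (b) imply that $c_*\to\infty$ as $w\to\pi$.

Since $H$ has bounded support, $\phi(t)=\sigma_2t-\sigma_3t^2+O(t^3)$. Uniformly in $h'\in[0,h]$, the solution of $t(1-h'\phi(t))=u'$ therefore satisfies

$$\phi(t)=\sigma_2u'+(h'\sigma_2^2-\sigma_3)u'^2+O(u'^3).$$

Applying this to each group and to the flat model yields, uniformly in $w$,

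$$
\frac{G_E-G_F}{hu}=\sigma_2\chi^2+u\Big[h\sigma_2^2\Big(\sum_kw_k^2a_k^2-1\Big)-\sigma_3\Big(\sum_kw_ka_k^2-1\Big)\Big]+O(u^2).
$$

The left side vanishes at $u=h/c_*\to0$, and the bracket tends to $-h\sigma_2^2(1-\sum_k\pi_k^2)$. The claim follows. $\square$

**Proof of Proposition 3.** (a) With $\ell(s)=e^s/(1+e^s)^2$ we have $f(s)=\int x\,\ell(s+\log x)\,dH(x)$. If $\log x$ has a log-concave density $q$, then $f(s)=\int e^rq(r)\ell(s+r)\,dr$. The integrand is jointly log-concave, so $f$ is log-concave by Prékopa's theorem on marginals [14].

For the second condition, fix $s$ and let $S=e^sx/(1+e^sx)$. Take expectations under the law proportional to $x\,\ell(s+\log x)\,dH(x)$, and put $m=ES$. From $\ell'/\ell=1-2S$ and $\ell''/\ell=1-6S+6S^2$ we get

$$
(\log f)''(s)=6\operatorname{Var}S-2m(1-m). \tag{8}
$$

Let $q_1=ES^2$, $q_2=E(1-S)^2$ and $q_3=ES(1-S)$, so that $q_1+q_2+2q_3=1$. Then

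$$\operatorname{Var}S=q_1q_2-q_3^2,\qquad m(1-m)=(q_1+q_3)(q_2+q_3)\ge(\sqrt{q_1q_2}+q_3)^2.$$

We now use the argument behind Cassels' inequality. With $r=e^sx_0$, the support condition gives $(S-r(1-S))(\kappa r(1-S)-S)\ge0$. Taking expectations,

$$(1+\kappa)rq_3\ge q_1+\kappa r^2q_2\ge2r\sqrt{\kappa q_1q_2}.$$

For $1\le\kappa\le(2+\sqrt3)^2=7+4\sqrt3$ this gives $\sqrt{q_1q_2}\le2q_3$. Hence

$$
\frac{\operatorname{Var}S}{m(1-m)}\le\frac{\sqrt{q_1q_2}-q_3}{\sqrt{q_1q_2}+q_3}\le\frac13 ,
$$

and (8) is non-positive.

For sharpness, put masses $\kappa/(1+\kappa)$ and $1/(1+\kappa)$ at $x_0$ and $\kappa x_0$, with $x_0$ chosen to give mean one. At $e^s=1/(x_0\sqrt\kappa)$ the tilted law is uniform on the two points, and (8) equals

$$\frac32\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2-\frac12.$$

This is positive when $\kappa>7+4\sqrt3$.

(b) The smooth function $J$ is not concave, so $J''>0$ on some interval. Choose $t_1\ne t_2$ with $\phi(t_1)$ and $\phi(t_2)$ in this interval. For small $c_0$ let

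$$h_k=\frac{c_0t_k}{2+c_0t_k\phi(t_k)},\qquad b_k=\frac{h_k}{1-h_1-h_2}.$$

With $\pi_k=1/2$, these $t_k$ solve (6) at $c=c_0$. As $c_0\to0$, we have $h\to0$ and $w_k\to\bar w_k=t_k/(t_1+t_2)$. The second expression in (7), evaluated at $c_0$, tends to

$$\frac{\sum_k\bar w_kJ(\phi(t_k))}{J(\sum_k\bar w_k\phi(t_k))}-1>0.$$

For small $c_0$, efficiency is thus decreasing at $c_0$. By Proposition 2(a) it is not monotone.

(c) Take $\pi=(1/2,1/2)$, $w=(1/4,3/4)$ and $h=1/(60N)$. Let $H$ be uniform on the points $x_j=x_1\epsilon^{j-1}$, $j=1,\dots,N$, where $x_1\in[1,N]$ gives mean one. Let $t_F$ solve (1) for the flat model. Then

$$
r_E:=\frac{h-G_E}{c}=\sum_k\pi_k(1-G_k)d(t_k),\qquad r_F:=\frac{h-G_F}{c}=(1-G_F)d(t_F),
$$

and both $t_k/(a_ku)$ and $t_F/u$ lie in $[1,1/(1-h)]$.

First let $u=1/x_j$. By concavity, every atom contributes a non-negative amount to $d(u)-\sum_k\pi_kd(a_ku)$. Atom $j$ contributes $(1/2-7/15)/N=2h$. Since $d$ is concave with $d(0)=0$, and $d\le1$,

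$$
r_E\le\frac{\sum_k\pi_kd(a_ku)}{1-h}\le\frac{d(u)-2h}{1-h}<(1-h)d(u)\le r_F .
$$

Next let $u=(x_jx_{j+1})^{-1/2}$ with $j<N$, and send $\epsilon\to0$. Then $t_k,t_F\to\infty$, while $d(t_k),d(t_F)\to j/N$. Since $\phi(t)=1-d(t)/t$, we get $G_k\to h_k$ and $G_F\to h$. Thus $r_E\to(1-h/2)j/N$ and $r_F\to(1-h)j/N$, so $r_E>r_F$ for small $\epsilon$.

The two families of values of $u$ interlace, which gives $2N-2$ sign changes. $\square$

**Proof of Proposition 4.** Throughout, $\eta$ is below a small constant depending on $L$. Write $\xi=O_*(r)$ if $\|\xi\|_{L^q}\le C_qr$ for every finite $q$, with $C_q$ depending only on $q$ and $L$. Such bounds multiply, by Hölder's inequality.

We use the Hanson–Wright inequality [15]. If $\xi$ has independent centered coordinates with sub-Gaussian norm at most $L$, then for any fixed matrix $A$ and $\tau\ge0$,

$$\Pr\big(|\xi^\top A\xi-E\xi^\top A\xi|>C(\sqrt\tau\|A\|_F+\tau\|A\|)\big)\le2e^{-\tau}.$$

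In particular, $\xi^\top A\xi-E\xi^\top A\xi=O_*(\|A\|_F)$. Define

$$
\Gamma(A)=ZAZ^\top-(\operatorname{tr}A)I,\qquad A_k=\Sigma^{1/2}\Pi_k\Sigma^{1/2},\qquad R_k=\frac{\Gamma(A_k)}{m_k},\qquad\delta=\max_k\|R_k\| .
$$

Then $X_kX_k^\top+n\lambda_kI=m_k(I+R_k)$. Also $\|A_k\|\le L$, $\|A_k\|_F\le L\sqrt{p_k}$ and $\sum_kA_k^2\preceq L^2I$.

**Lemma 2** *Let $\xi$ be either $\delta$ or $\|\Gamma(A)\|/p$ with $\|A\|\le C$. For all $\tau\ge0$,*

$$
\Pr\Big(\xi>C\Big(\sqrt{\frac{n+\tau}{p}}+\frac{n+\tau}{p}\Big)\Big)\le2e^{-\tau}.
$$

*In particular $\xi=O_*(\sqrt\eta)$, and $\Omega=\{\delta\le1/2\}$ satisfies $\Pr(\Omega^c)\le2e^{-p/C}$.*

**Proof of Lemma 2.** For unit vectors $a,b$, the variable $a^\top\Gamma(A)b$ is a centered quadratic form in the entries of $Z$. Its matrix $ab^\top\otimes A$ has the same operator and Frobenius norms as $A$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives

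$$\|\Gamma(A)\|\le C\big(\sqrt{n+\tau}\,\|A\|_F+(n+\tau)\|A\|\big)$$

with probability at least $1-2e^{-\tau}$. This settles the second case.

For $\delta$, apply this bound to each $A_k$ with $\tau+\log(p/p_k)$ in place of $\tau$. The failure probabilities sum to $2e^{-\tau}$. The extra terms are absorbed because $p_k\log(p/p_k)\le p$ and $\log p\le\sqrt p$. $\square$

The key step is the following expansion.

**Lemma 3** *If $\|y_i\|_{\psi_2}\le1$ and $\|\omega\|_\infty\le1$, then*

$$
|E\mu^\top\hat\beta_\omega-\eta\,\omega^\top v|\le C\eta\rho,\qquad 
\big|E\|\hat\beta_\omega\|_\Sigma^2-\eta V\omega^\top M\omega\big|\le C\eta\rho .
$$

*The same bounds hold for $\hat\beta_\omega\mathbf 1_\Omega$, even if $\lambda_k\ge1/p$ is weakened to $\lambda_k>0$.*

**Proof of Lemma 3.** *Step 1: moment bounds.* Let $\zeta=E[z_iy_i]$. Then $\|\zeta\|^2\le V\le C$ and $\sum_kv_k=\|\mu\|^2\le C$. For $\|A\|\le C$, separating diagonal and off-diagonal terms gives

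$$
|Ey^\top\Gamma(A)y|=\big|n(n-1)\zeta^\top A\zeta+nE[y_1^2(z_1^\top Az_1-\operatorname{tr}A)]\big|\le C(n^2+n\sqrt p)=Cnp\rho. \tag{9}
$$

Let $g_k=X_k\mu$. Its entries are $O_*(\sqrt{v_k})$, so $\sum_k\|g_k\|^2=O_*(n)$. The off-diagonal part of $Eg_k^\top\Gamma(A_k)y$ equals $n(n-1)\mu^\top\Sigma_{kk}\mu$. Bounding the diagonal part by Hölder's inequality,

$$
\sum_k|Eg_k^\top\Gamma(A_k)y|\le C\sum_k\big(n^2v_k+n\sqrt{v_kp_k}\big)\le Cnp\rho. \tag{10}
$$

Next, for deterministic matrices with $\sum_kF_k^\top F_k\preceq CI$,

$$
\sum_kE\|\Gamma(F_k)y\|^2\le Cn^2p. \tag{11}
$$

To see this, let $u_i=\sum_{j\ne i}z_jy_j$, which is independent of $z_i$ and satisfies $E\|u_i\|^2\le Cnp$. Coordinate $i$ of $\Gamma(F_k)y$ equals

$$z_i^\top F_ku_i+y_i(z_i^\top F_kz_i-\operatorname{tr}F_k).$$

Its second moment is at most $2E\|F_ku_i\|^2+C\|F_k\|_F^2$. Summing over $k$ and $i$ proves (11). In particular,

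$$\sum_kE\|R_ky\|^2\le Cn\eta. \tag{12}$$

*Step 2: decomposition.* Let $\nu=\max_k\|(I+R_k)^{-1}\|$. We have $\nu\le2$ on $\Omega$, and always $\nu\le\max_km_k/(n\lambda_k)\le1+Lp^2$. Hence $\nu=O_*(1)$. This is the only use of $\lambda_k\ge1/p$.

Write $\hat\beta_\omega=\hat\beta_0-\hat\beta_1+\hat\beta_2$, where

$$
\hat\beta_0=\frac1p\sum_k\omega_kX_k^\top y,\qquad
\hat\beta_1=\frac1p\sum_k\omega_kX_k^\top R_ky,\qquad
\hat\beta_2=\frac1p\sum_k\omega_kX_k^\top R_k^2(I+R_k)^{-1}y .
$$

Since $R_k$ commutes with $X_kX_k^\top$, we have $\|X_k^\top F(R_k)y\|\le\|F(R_k)\|\,\|X_k^\top y\|$ for any function $F$. The summands have disjoint supports, and $\|X^\top y\|^2=O_*(np)$. Therefore

$$
\|\hat\beta_j\|=O_*(\eta^{(j+1)/2}),\qquad j=0,1,2. \tag{13}
$$

*Step 3: the linear term.* We have $E\mu^\top\hat\beta_0=\eta\,\omega^\top v$. By (10) and $m_k\ge p/L$, we have $|E\mu^\top\hat\beta_1|\le C\eta\rho$. By Cauchy–Schwarz and (12),

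$$
E|\mu^\top\hat\beta_2|\le\frac1pE\Big[\delta\nu\Big(\sum_k\|g_k\|^2\Big)^{1/2}\Big(\sum_k\|R_ky\|^2\Big)^{1/2}\Big]\le\frac Cp\sqrt\eta\,\sqrt n\,\sqrt{n\eta}=C\eta^2 .
$$

*Step 4: the quadratic term.* By (13),

$$\|\hat\beta_\omega\|_\Sigma^2=\|\hat\beta_0\|_\Sigma^2-2\hat\beta_0^\top\Sigma\hat\beta_1+O_*(\eta^2).$$

Let $T=\sum_k\omega_kA_k$, so that $\|T\|\le L$ and $\operatorname{tr}T^2=p\,\omega^\top M\omega$. Then $\|\hat\beta_0\|_\Sigma^2=p^{-2}y^\top ZT^2Z^\top y$. By (9), its mean is within $C\eta\rho$ of $\eta V\omega^\top M\omega$.

For the cross term let $F_k=A_kT$. Then $\sum_kF_k^\top F_k\preceq L^4I$, $|\operatorname{tr}F_k|\le L^2p_k$, and

$$
\hat\beta_0^\top\Sigma\hat\beta_1=\frac1{p^2}\sum_k\omega_k\Big[(\operatorname{tr}F_k)\,y^\top R_ky+(\Gamma(F_k)y)^\top R_ky\Big].
$$

By (9), (11) and (12), its mean is at most $Cp^{-2}(pn\rho+n\sqrt p\,\sqrt{n\eta})\le C\eta\rho$ in absolute value.

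*Step 5: truncation.* We have

$$\hat\beta_\omega\mathbf 1_\Omega=\hat\beta_0-\hat\beta_1+\hat\beta_2\mathbf 1_\Omega-(\hat\beta_0-\hat\beta_1)\mathbf 1_{\Omega^c}.$$

The last term has norm $O_*(\eta^2)$ by Lemma 2. The bounds on $\hat\beta_2$ hold for $\hat\beta_2\mathbf 1_\Omega$ with $\nu$ replaced by $2$. $\square$

We return to the proposition. By homogeneity, Lemma 3 extends to $\|y_i\|_{\psi_2}\le L$ and $\|\omega\|_\infty\le L$. Since $Gain(\hat\beta)=E[2\mu^\top\hat\beta-\|\hat\beta\|_\Sigma^2]$, this proves (3).

For the flat model, apply Lemma 3 to the partition with one group and $\omega=1$. Then $\hat\beta_\omega$ is a positive multiple of $\hat\beta(\lambda)$. The quantities $v$ and $M$ become $\bar v=\mathbf 1^\top v$ and $\bar M=\mathbf 1^\top M\mathbf 1=\operatorname{tr}\Sigma^2/p\ge L^{-2}$. Maximizing a quadratic in $a$ gives, uniformly in $\lambda>0$,

$$
\sup_aGain(a\hat\beta(\lambda)\mathbf 1_\Omega)=\eta\,\frac{(\bar v+O(\rho))^2}{V\bar M+O(\rho)}=\frac{\eta\bar v^2}{V\bar M}+O(\eta\rho).
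$$

Every vector $b$ satisfies $2\mu^\top b-\|b\|_\Sigma^2\le\|\beta\|_\Sigma^2\le V$. Removing the indicator therefore raises the gain by at most $V\Pr(\Omega^c)\le C\eta^2$. The matching lower bound follows from the untruncated lemma at $\lambda=1$. Together with (3), this proves (4).

For the feasible ensemble, note that $K\le L$ and that $M\succeq L^{-3}I$ by (2). A second-order U-statistic with symmetric kernel $U$ has variance at most

$$\frac4n\operatorname{Var}E[U\mid x_1,y_1]+\frac{2}{n(n-1)}EU^2.$$

The Hanson–Wright inequality gives $x_1^\top\Pi_kx_2=O_*(\sqrt p)$. So the kernel of $\hat M_{kl}$ has mean $M_{kl}$ and bounded second moment. The kernel of $\hat v_k$ has mean $v_k$ and second moment at most $Cp$, and its conditional mean $y_1x_1^\top\Pi_k\mu$ has bounded variance. Thus $(\hat v,\hat M,\hat V)$ is within $C\sqrt p/n$ of $(v,M,V)$ in $L^2$.

The map defining $\hat\omega$ is bounded. It equals $\omega^*$ at $(v,M,V)$ and is $C$-Lipschitz on a ball of radius $1/C$ around that point. Also $\hat m_k/m_k-1=O_*((np)^{-1/2})$ by Hanson–Wright. The feasible ensemble is $\hat\beta_{\tilde\omega}$ with $\tilde\omega_k=\hat\omega_k\hat m_k/m_k$, so

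$$\|\tilde\omega\|=O_*(1),\qquad E\|\tilde\omega-\omega^*\|^2\le Cp/n^2.$$

Finally, $\hat\beta_\omega=\sum_k\omega_k\gamma_k$ with $\gamma_k=p^{-1}X_k^\top(I+R_k)^{-1}y$. These vectors satisfy $\|\gamma_k\|^2=O_*(\eta)$ and $|\mu^\top\gamma_k|\le p^{-1}\nu\|g_k\|\|y\|=O_*(\eta)$. The realized gain is thus a quadratic polynomial in $\omega$ with coefficients $O_*(\eta)$. By Cauchy–Schwarz, replacing $\omega^*$ by $\tilde\omega$ changes its mean by at most $C\eta\sqrt p/n$. $\square$

**Proof of Proposition 5.** Given $\beta$, the pairs $(x_i,y_i)$ are i.i.d. with $\|y_i\|_{\psi_2}\le C(1+\|\beta\|)$. By homogeneity, Lemma 3 holds conditionally with errors $C(1+\|\beta\|^2)\eta\rho$. Its main terms are linear in $v$ and $V$, and $E\|\beta\|^2=B\le L$. Averaging over $\beta$ proves (3).

Define

$$
N_1=XDX^\top+I,\quad N_2=pXD\Sigma DX^\top,\quad N_3=X\Sigma DX^\top,\quad N_4=X\Sigma X^\top/p,
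$$

and let $\hat\beta_B=DX^\top N_1^{-1}y$. Given $X$, the error $\beta-\hat\beta_B$ is uncorrelated with $y$. In the Gaussian case it is independent of $y$. Every estimator in the statement with finite risk therefore satisfies

$$Gain(\tilde\beta)=E[2\hat\beta_B^\top\Sigma\tilde\beta-\|\tilde\beta\|_\Sigma^2].$$

This is at most $E\|\hat\beta_B\|_\Sigma^2$. If $\tilde\beta$ lies in the span of the $x_i$, it is at most $E\|\mathcal P\hat\beta_B\|_\Sigma^2$, where $\mathcal P$ is the $\Sigma$-orthogonal projection onto that span. When $N_4$ is invertible,

$$
E[\|\hat\beta_B\|_\Sigma^2\mid X]=\frac1p\operatorname{tr}(N_1^{-1}N_2),\qquad 
E[\|\mathcal P\hat\beta_B\|_\Sigma^2\mid X]=\frac1p\operatorname{tr}(N_1^{-1}N_3^\top N_4^{-1}N_3). \tag{14}
$$

Both conditional expectations are always at most $\operatorname{tr}(\Sigma D)\le L^2$.

Write $N_j=s_jI+Y_j$ with

$$(s_1,s_2,s_3,s_4)=(V,\ \theta^\top M\theta,\ \mathbf 1^\top M\theta,\ \mathbf 1^\top M\mathbf 1).$$

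Each $Y_j$ has the form $\Gamma(A)/p$ with $\|A\|\le C$. Hence $EY_j=0$ and $\|Y_j\|=O_*(\sqrt\eta)$. All $s_j$ are at most $C$, while $s_1\ge1$ and $s_4\ge L^{-2}$.

By Lemma 2, the event $\Omega'=\{\|Y_1\|\le s_1/2,\ \|Y_4\|\le s_4/2\}$ fails with probability at most $4e^{-p/C}$. On $\Omega'$, for $j=1,4$,

$$\|N_j^{-1}-s_j^{-1}I+s_j^{-2}Y_j\|\le C\|Y_j\|^2.$$

On this event, each expression in (14) is thus the sum of its value at $Y_1=\dots=Y_4=0$, a linear combination of the $p^{-1}\operatorname{tr}Y_j$ with bounded deterministic coefficients, and a remainder $O_*(\eta^2)$. The linear terms have mean zero, and all contributions from the complement of $\Omega'$ are at most $Ce^{-p/C}\le C\eta^2$. Consequently,

$$
E\|\hat\beta_B\|_\Sigma^2\le\frac\eta V\,\theta^\top M\theta+C\eta^2,\qquad 
E\|\mathcal P\hat\beta_B\|_\Sigma^2\le\frac\eta V\,\frac{(\mathbf 1^\top M\theta)^2}{\mathbf 1^\top M\mathbf 1}+C\eta^2 .
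$$

Since $v=M\theta$, comparison with (3) proves both claims. $\square$
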